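# Intransitive Triangles on Random Graphs Control the Mismatch Ratio of Paired Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**—HodgeRank on random graphs monitors the reliability of paired comparisons by tracking triangles. We ask what this monitoring guarantees for dichotomous choices: if a fraction $\tau$ of the observed triangles is intransitive, how many comparisons must the best global ranking contradict? For the Erdős–Rényi design $G(n,p)$ with $n^{-1/2}\le p\le 1/2$, we show that with high probability the worst-case mismatch ratio is
$$\Theta\Big(\sqrt{\tau}+\frac{1}{np^2}+\frac{\log n}{np}\Big).$$
The upper bound assumes no model for the raters and is achieved by a polynomial-time local search. It extends the Fox–Sudakov inequality for tournaments to sparse random graphs with no logarithmic loss. As an application, for $p\ge n^{-1/2}$ the logarithm of the number of orientations of $G(n,p)$ with no intransitive triangle is $\Theta(n/p+n\log n)$ with high probability. This removes the polylogarithmic gap left by Collares, Kohayakawa, Morris and Mota, and proves their conjectured upper bound for $p=O(1/\log n)$.

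**Index Terms**—Feedback arc set, HodgeRank, intransitive triangles, mismatch ratio, paired comparison, random graphs.

## I. INTRODUCTION

Crowdsourced quality assessment usually compares only a random subset of all pairs of items. HodgeRank [2], [3] extracts a global score from such data and splits the residue into local and global inconsistency. Xu, Xiong, Huang and Yao [1] developed an online version of this framework. They track triangular curls, flag intransitive triangles, and evaluate a ranking by its *mismatch ratio*, the fraction of comparisons that it contradicts. They argue that triangles are all one needs to track once the clique complex of the design is loop-free.

That argument is linear: on a loop-free complex, a flow with zero curl is a gradient. Dichotomous data never satisfy its hypothesis, because a sum of three signs is odd. The relative curl of a triangle is $1/3$ if the triangle is transitive and $1$ otherwise, so the monitor in effect reports the fraction $\tau$ of intransitive triangles. This raises a question about two statistics used side by side in [1]: *how large can the mismatch ratio of the best ranking be, given $\tau$?*

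On a complete design, $\tau=0$ forces a perfect ranking. On an incomplete design, preference cycles can avoid all the triangles. The raters respond after the design has been drawn, so a guarantee has to cover exponentially many outcomes at once.

The contributions of this paper are the following.

1) With probability at least $1-n^{-n}$, every orientation of $G(n,p)$ with $T$ intransitive triangles has a ranking that contradicts $O(\sqrt{nT/p}+n/p+n\log n)$ comparisons. Such a ranking can be found in polynomial time. We also bound the number of contradictions between items that are far apart in it.

2) For $n^{-1/2}\le p\le 1/2$ the bound is optimal up to a constant factor. In this range, the absence of intransitive triangles guarantees a vanishing mismatch ratio exactly when $np^2\to\infty$. This happens before the complex becomes loop-free. Just above the loop-free threshold, a mismatch ratio of order $1/\log n$ can still go undetected.

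3) For $p\ge n^{-1/2}$, we determine up to a constant factor the logarithm of the typical number of outcomes with no intransitive triangle.

Section II reviews earlier work. Section III states the results, and Section IV constructs the extremal examples. Section V concludes. The upper bounds are proved in the Appendix.

## II. RELATED WORK

### A. HodgeRank and Loop-Free Designs

The Hodge decomposition of paired comparisons was introduced in [2] and combined with random designs in [3] and [1]. Kahle [4] showed that the first Betti number of the clique complex of $G(n,p)$ vanishes at the sharp threshold $p=\sqrt{3\log n/(2n)}$. This result concerns real-valued flows and gives no bound on the number of contradicted comparisons.

### B. Triangles and Feedback Arc Sets

Counting intransitive triangles goes back to Kendall and Babington Smith [5]. The least number of comparisons contradicted by a ranking is the size of a minimum feedback arc set. Fox and Sudakov [6, Lemma 3.3] bounded it by $27\sqrt{nT}$ for tournaments with $T$ intransitive triangles, which is optimal up to the constant.

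For incomplete graphs with no intransitive triangle, Chudnovsky, Seymour and Sullivan [7] bounded it by the number of missing pairs. Fox, Keevash and Sudakov [8] improved this when longer cycles are also absent. For orientations of $G(n,p)$ with $p\le1/2$, the bound of [7] is no better than the trivial one.

### C. Orientations of Random Graphs

Sparse regularity methods [12] give qualitative removal lemmas in $G(n,p)$, with errors $o(pn^2)$. Our contribution is the exact order of the error.

Let $\mathcal N(G)$ count the orientations of $G$ with no intransitive triangle. Allen, Kohayakawa, Mota and Parente [9] proved $\log\mathcal N=o(pn^2)$ for $p\gg n^{-1/2}$. Collares, Kohayakawa, Morris and Mota [10] proved $\log\mathcal N\le 6n(\log n)^2/p$, together with lower bounds of order $n/p$ and $n\log n$. Campos, Collares and Mota [11] treated longer cycles, again up to polylogarithmic factors.

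The authors of [10] asked for the order of $\log \mathcal N$ (Problem 7.4) and conjectured that $\mathcal N\le 2^{O(n/p)}n!$ (Conjecture 7.5). After Problem 7.3 they also suggested that almost all such orientations have $\Theta(n/p)$ backward edges, nearly all of length $O(p^{-2})$, in a suitable order.

Our proof borrows several ideas. It uses the local optimality of median orders [13], and the identity of [5] transferred to vertex neighbourhoods in the manner of Garland [14]. Its treatment of heavy and light vertices is modelled on arguments for locally minimal cochains [15]. The examples adapt constructions from [6] and [10].

## III. FROM TRIANGLES TO A GLOBAL RANKING

In this section we define the rankings to which our bound applies, state the bound and its optimality, and give two applications. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability tending to one as $n\to\infty$.

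### A. Stable Rankings

Let $G=(V,E)$ have $n\ge3$ vertices and $\Delta$ triangles. An *orientation* assigns $Y_{xy}=-Y_{yx}\in\{\pm1\}$ to each edge, with $Y_{xy}=1$ if $x$ beats $y$. We set $Y_{xy}=0$ on non-edges. A triangle is *intransitive* if it is a directed cycle, and $T$ denotes the number of such triangles.

A *ranking* labels the vertices $1,\dots,n$, best first. An edge $xy$ with $x<y$ has *length* $y-x$, and is an *upset* if $y$ beats $x$. The mismatch ratio is the number of upsets divided by $|E|$. Let $L(\ell)$ be the number of upsets of length at least $\ell$, so that $L(1)$ counts all upsets.

A *net-win order* of $U\subseteq V$ lists $U$ by decreasing $\sum_{y\in U}Y_{xy}$.

---
**Algorithm 1:** Local Repair of a Ranking.

1. Start from any ranking, for example the one given by HodgeRank.
2. While one of the following moves reduces the number of upsets, apply it:
   - remove one item and reinsert it elsewhere;
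   - put an interval of consecutive items in net-win order, breaking ties by a fixed rule.

---

The algorithm makes at most $|E|$ moves, each chosen among $O(n^2)$ candidates. We call a ranking *stable* if neither move improves it. Every ranking with the fewest upsets is stable. A stable ranking has two properties.

- **(S1)** For $x<y$, at most half of the edges from $x$ to $(x,y]$ are upsets. The same holds for the edges from $y$ to $[x,y)$.
- **(S2)** Each interval contains no more upsets than some net-win order of that interval.

### B. An Upper Bound for All Outcomes

The bound rests on two lemmas, both proved in the Appendix. The first says that an interval with few intransitive triangles has a small density of upsets.

*Lemma 1:* For every $\varepsilon\in(0,1]$ there are $k_0,c_0>0$ with the following property. Let $p\in(0,1]$ and $k=up^2\ge k_0$. With probability at least $1-\exp(-c_0pu^2)$, every net-win order of every orientation of $G(u,p)$ has at most
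$$\varepsilon pu^2+\frac{16\,T}{\varepsilon k}$$
upsets, where $T$ counts the intransitive triangles of that orientation.

The second says that a set of edges cannot have all its triangles blocked by another set of comparable size. Write $d_B(v)$ for the degree of $v$ in an edge set $B$, and fix
$$h=10^8,\qquad \theta=\frac1{1600h^2},\qquad D=\lceil h^2/p\rceil .$$

*Lemma 2:* Let $P,M,Q$ be disjoint vertex sets in $G(n,p)$ with $|P|,|Q|\le m$ and $22m\le|M|\le47m$, where $m\ge1$. Put $k=mp^2$. There is a random variable $Z\ge0$, determined by the pairs that join two of these three sets, such that
$$\mathbb E e^{\theta Z}\le\exp\big(2m+pm^2e^{-\theta k}\big)\tag{1}$$
and the following hold.

(i) All $A\subseteq P$ and $A'\subseteq Q$ are joined by at most $2p|A||A'|+Z$ edges.

(ii) Let $B$ be a set of edges between $M$ and $P\cup Q$. Let $F$ be a set of edges between $P$ and $Q$ with maximum degree at most $D$. Suppose that $d_B(x)+d_B(y)\le\frac34p|M|$ for all $xy\in F$. Then at least $k|F|-2h|B|-Z$ triangles $xyz$ satisfy $xy\in F$, $z\in M$ and $xz,yz\notin B$.

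Applying these lemmas at all scales gives the main result.

*Theorem III-B:* There is an absolute constant $C$ such that, for all $n\ge3$ and $p\in(0,1]$, the following holds for $G(n,p)$ with probability at least $1-n^{-n}$. For every orientation and every stable ranking,
$$L(1)\le C\Big(\sqrt{nT/p}+\frac np+n\log n\Big),\tag{2}$$
and for every $\ell\ge p^{-2}$,
$$L(\ell)\le C\Big(\frac{T+n/p}{\ell p^2}+n\log n\Big).\tag{3}$$

Suppose that $T=0$ and $p=o(1/\log n)$. Then there are $O(n/p)$ upsets, and for any $\omega\to\infty$ all but $o(n/p)$ of them have length below $\omega p^{-2}$. This is an upper-bound form of the structure suggested in [10], and it holds for every orientation rather than for almost all.

### C. Optimal Rate of the Mismatch Ratio

For $\tau\in[0,1]$, let $\mathrm{MR}^*(G,\tau)$ be the maximum, over orientations with $T\le\tau\Delta$, of the least mismatch ratio of a ranking.

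*Theorem III-C:* Let $n^{-1/2}\le p\le1/2$ and $0\le\tau\le1$, where both may depend on $n$. With high probability, $G=G(n,p)$ satisfies
$$c\le\frac{\mathrm{MR}^*(G,\tau)}{\sqrt\tau+\dfrac1{np^2}+\dfrac{\log n}{np}}\le C .$$

The upper bound follows from (2), since $|E|\sim pn^2/2$ and $\Delta\sim p^3n^3/6$ with high probability. The lower bound is proved in Section IV.

For example, at $p=\sqrt{2\log n/n}$ the complex is loop-free with high probability [4], yet $\mathrm{MR}^*(G,0)=\Theta(1/\log n)$. More generally, in the range of the theorem, the number of distinct pairs needed for transitive triangles to guarantee mismatch ratio $O(\epsilon)$ has order $n^{3/2}/\sqrt\epsilon+n\log n/\epsilon$.

### D. Online Tracking

Suppose pairs are sampled independently and uniformly, and let $G_t$ consist of the first $t$ distinct pairs.

*Corollary III-D:* With probability at least $1-n^{4-n}$, inequalities (2) and (3) hold simultaneously for all $1\le t\le\binom n2$, all orientations of $G_t$ and all stable rankings, with $p=t/\binom n2$.

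*Proof:* The graph $G_t$ is distributed as $G(n,p)$ conditioned on having $t$ edges. Since $t$ is a mode of the number of edges, this event has probability at least $n^{-2}$. Apply Theorem III-B and sum over $t$. ∎

The responses may therefore depend arbitrarily on the stream. When a pair is rated several times, the corollary applies to the majority outcomes, with ties broken in any way.

### E. Counting the Outcomes Without Intransitive Triangles

*Theorem III-E:* For all $n\ge3$ and $p\in(0,1]$, with probability at least $1-n^{-n}$,
$$\log\mathcal N(G(n,p))\le C(n/p+n\log n).$$
If $p\ge n^{-1/2}$, then with high probability $\log\mathcal N(G(n,p))=\Theta(n/p+n\log n)$.

This solves Problem 7.4 of [10] for triangles, and proves Conjecture 7.5 of [10] when $p=O(1/\log n)$. For larger $p$ the conjecture also specifies the constant in front of $n\log n$, which we do not obtain.

## IV. EXTREMAL EXAMPLES

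In this section we prove the lower bound of Theorem III-C. All the examples confine the inconsistency to small blocks of items.

### A. Block Constructions

Partition $V$ into blocks of size at most $w$, where $w\ge2$, and fix a ranking that lists the blocks one after another. Let $\Phi$ be a set of edges lying inside blocks, and orient every other edge according to this ranking. However $\Phi$ is oriented, each intransitive triangle lies inside a block and contains an edge of $\Phi$.

*Lemma 3:* If $|\Phi|\ge10n\log w$, then $\Phi$ can be oriented so that every ranking has at least $|\Phi|/4$ upsets.

*Proof:* Orient $\Phi$ uniformly at random. The upsets in $\Phi$ depend only on the orders within the blocks, and there are at most $w^n$ choices of these. By Hoeffding's inequality, each choice gives fewer than $|\Phi|/4$ upsets with probability at most $e^{-|\Phi|/8}$. Finally, $w^ne^{-|\Phi|/8}<1$. ∎

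We will also use the following estimate. Let $2\le w\le n$ with $wp^2\ge1/120$. Fix $\lfloor n/w\rfloor$ blocks of size $w$ in advance, and leave the other vertices as singletons. The number of edges inside blocks is binomial with mean at least $nwp/8$. The number of triangles inside blocks has mean at most $nw^2p^3/6$ and variance at most $nw^2p^3+nw^3p^5$. By Chebyshev's inequality, with high probability the blocks contain
$$\text{at least } nwp/10 \text{ edges and at most } nw^2p^3 \text{ triangles.}\tag{4}$$

### B. Three Examples

Put $K=10^5$.

*Ex-I: Sparse designs.* Let $p\le1/(K\log n)$ and $w=\lfloor p^{-2}/60\rfloor$. By (4), at most $3nw^2p^3\le nwp/20$ edges lie in a triangle inside a block. Let $\Phi$ consist of the other edges inside blocks. Then
$$|\Phi|\ge nwp/20\ge n/(2400p)\ge10n\log n .$$
Every orientation of $\Phi$ gives $T=0$, and by Lemma 3 one of them forces $cn/p$ upsets.

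*Ex-II: Dense designs.* Let $1/(K\log n)<p\le1/2$. Split $V$ into nearly equal halves $V_1,V_2$, and expose the edges inside each half. By Chernoff's inequality and a union bound, with high probability every $W\subseteq V_i$ with $|W|\ge\sqrt n$ spans at most $0.6p|W|^2$ edges.

Such a set has a vertex of degree at most $1.2p|W|$ within it. For large $n$, deleting that vertex and its neighbours leaves at least $(1-1.3p)|W|\ge e^{-3p}|W|$ vertices. Repeating this step, every subset of $V_i$ with at least $n/4$ vertices contains an independent set of size $a=\lfloor\log n/(7p)\rfloor$.

Extract $\lfloor n/(5a)\rfloor$ disjoint independent sets of size $a$ from each half, and pair them across the halves to form blocks. Now expose the remaining edges, and let $\Phi$ contain all edges inside blocks. With high probability $|\Phi|\sim n\log n/35$, whereas $\log(2a)=O(\log\log n)$. The blocks are bipartite, so $T=0$, and Lemma 3 forces $cn\log n$ upsets.

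*Ex-III: A positive fraction of intransitive triangles.* Suppose that $\sqrt\tau\,pn^2\ge K\max(n/p,\,n\log n)$. Take $w=\lfloor\sqrt\tau\,n/3\rfloor$, and let $\Phi$ contain all edges inside blocks. By (4), with high probability $T\le\tau p^3n^3/9\le\tau\Delta$ and $|\Phi|\ge\sqrt\tau\,pn^2/60\ge10n\log n$. Lemma 3 forces $c\sqrt\tau\,pn^2$ upsets.

The first two examples force $c(n/p+n\log n)$ upsets throughout $n^{-1/2}\le p\le1/2$. The third applies whenever $\sqrt\tau\,pn^2$ exceeds this order by a large constant factor. Dividing by $|E|$ completes the proof of Theorem III-C. ∎

## V. CONCLUSIONS

On an Erdős–Rényi design with $n^{-1/2}\le p\le1/2$, the fraction of intransitive triangles determines the worst-case mismatch ratio up to a constant factor. The guarantee does not require a loop-free complex. Conversely, a loop-free complex does not prevent cycles that the triangles fail to detect.

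The constants in our proof are very large, so the results describe scaling and are not numerical certificates for small studies. It remains open to find usable constants, to weight edges by their numbers of votes, and to treat the preferential attachment designs of [1].

## APPENDIX

### A. Probabilistic Tools

Let $\xi_e$ be the indicator of the edge $e$. We use three published inequalities.

*Freedman [16], applied to the exposure martingale.* Let $f$ be a function of $\nu$ independent Bernoulli$(p)$ variables, and suppose that changing one variable changes $f$ by at most $\beta$. Then
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{t^2}{2\beta^2\nu p+2\beta t}\Big).$$

*McDiarmid–Reed [17].* Let $f\ge0$ be a function of independent variables, and let $f_e$ be its infimum over variable $e$. If always $f-f_e\le\beta$ and $\sum_e(f-f_e)\le2f$, then
$$\mathbb P(f\le\mathbb Ef-t)\le\exp\Big(-\frac{t^2}{2\beta(2\mathbb Ef+t/3)}\Big).$$

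*Finner [18].* If $f_\alpha\ge0$ are functions of independent variables, and each variable is used by at most $\Gamma$ of them, then $\mathbb E\prod_\alpha f_\alpha\le\prod_\alpha(\mathbb Ef_\alpha^\Gamma)^{1/\Gamma}$.

We also use $(x-a)_+\le x^2/(4a)$ for $a>0$. Finally, for a sum over $\nu$ pairs with $|a_e|\le1$ and $0\le\lambda\le1$,
$$\mathbb E\exp\Big(\lambda\sum_ea_e(\xi_e-p)\Big)\le\exp(\lambda^2p\nu).\tag{5}$$

### B. Proof of Lemma 1

Here $o(\cdot)$ refers to $k\to\infty$, uniformly in $p$. Since $pu=\sqrt{ku}$, we have $u\log u=o(pu^2)$. By (5), on $u$ vertices and for $0<\eta\le1$,
$$\mathbb P\Big(\sum_ea_e(\xi_e-p)>\eta pu^2\Big)\le\exp(-\eta^2pu^2/2).\tag{6}$$
For fixed $\eta$, this bound survives a union bound over all rankings and all vertex sign vectors.

For an orientation $Y$, put $b_x=\sum_yY_{xy}$ and
$$S(Y)=\max_{\text{rankings}}\frac1u\sum_{x<y}Y_{xy}(y-x).$$
The sum equals $-\sum_xxb_x$, so every net-win order attains the maximum.

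*Step 1: An estimate with probability $1-o(1)$.* Consider the products $Y_{vw}Y_{vw'}$ at the three corners $v$ of a triangle. They sum to $1$ if the triangle is transitive and to $-3$ otherwise. Therefore
$$\Delta-4T=\sum_v\sum_{\{w,w'\}\subseteq N(v)}\xi_{ww'}Y_{vw}Y_{vw'}\le\frac p2\|b\|_2^2+\sum_v\delta_v,\tag{7}$$
where
$$\delta_v=\max_{s\in\{\pm1\}^{N(v)}}\sum_{\{w,w'\}\subseteq N(v)}(\xi_{ww'}-p)s_ws_{w'}\ge0 .$$
Given $N(v)$ with $|N(v)|=d$, inequality (5) bounds the mean of $\delta_v$ by $d/\lambda+\lambda pd^2/2$. Taking $\lambda=k^{-1/2}$ gives $\mathbb E\delta_v\le2pu\sqrt k$. So $\sum_v\delta_v=o(kpu^2)$ with probability $1-o(1)$.

Label the vertices in a net-win order. Let $b^0$ be the net-win vector of the orientation that has no upsets in this order, and put $\bar b_x=p(u+1-2x)$. Since $b_x\ge b_y$ for $x<y$,
$$\|b\|_2^2=\sum_{x<y}Y_{xy}(b_x-b_y)\le\langle b^0,b\rangle\le2puS(Y)+\|b^0-\bar b\|_1\|b\|_\infty .$$
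Here we used $\langle\bar b,b\rangle=2puS(Y)$. Moreover,
$$\|b^0-\bar b\|_1=\max_{s\in\{\pm1\}^u}\sum_{x<y}(\xi_{xy}-p)(s_x-s_y).$$
By (6), with probability $1-o(1)$ this is $o(pu^2)$ for all rankings. Also with probability $1-o(1)$, all degrees are at most $2pu$ and $\Delta=(1/6+o(1))kpu^2$. Substituting in (7) gives, for all $Y$,
$$S(Y)+4T/k\ge(1/6-o(1))pu^2.\tag{8}$$

*Step 2: An exponentially small failure probability.* Define
$$\kappa(Y)=\min_{R\subseteq E}\big(|R|+T(Y-R)/k\big)\le T/k,$$
where $T(Y-R)$ counts the intransitive triangles that avoid $R$. If $t_e$ is the number of triangles on the edge $e$, then
$$T\le2k\kappa(Y)+\sum_{e\in E}(t_e-2k)_+ .$$
Each $t_e$ has mean and variance at most $k$, so the last sum has mean at most $pu^2/8$. Hence (8) shows that
$$\Psi(G):=\min_Y\big(S(Y)+8\kappa(Y)\big)\ge(1/6-o(1))pu^2$$
with probability $1-o(1)$.

Adding one oriented edge changes each of $S$ and $\kappa$ by at most $1$, so one edge changes $\Psi$ by at most $9$. Fix $\eta=\varepsilon^2/8$. By Freedman's inequality, $|\Psi-\mathbb E\Psi|\le\eta pu^2/3$ except with probability $\exp(-\Omega_\varepsilon(pu^2))$. For large $k$ this event meets the previous one, so $\mathbb E\Psi\ge(1/6-2\eta/3)pu^2$. Thus $\Psi\ge(1/6-\eta)pu^2$ except with probability $\exp(-\Omega_\varepsilon(pu^2))$.

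*Step 3: Counting upsets.* By (6), except with probability $\exp(-\Omega_\varepsilon(pu^2))$, every ranking has two further properties. Its edges have total length at most $(1/6+\eta)pu^3$, and at most $(\varepsilon/4+\eta)pu^2$ of them have length at most $\varepsilon u/4$.

In a net-win order, let $\Lambda$ be the total length of the upsets. The total length of all edges is $uS(Y)+2\Lambda$, and $S(Y)\ge\Psi-8T/k$. Hence $\Lambda\le\eta pu^3+4uT/k$. The number of upsets is therefore at most
$$(\varepsilon/4+\eta)pu^2+\frac{4\Lambda}{\varepsilon u}\le\varepsilon pu^2+\frac{16T}{\varepsilon k}.\qquad∎$$

### C. Proof of Lemma 2

Let $F$ be any set of pairs between $P$ and $Q$ with maximum degree at most $D$. Its pairs need not be edges of $G$. Give each $v\in P\cup Q$ the capacity
$$\gamma(v)=\lceil pd_F(v)\rceil+h\le2h^2 .$$
Call $(x,y,z)$ a *candidate* if $xy\in F$, $z\in M$ and $xz,yz\in E$. Let $W(F)$ be the largest size of a family of candidates in which each pair $vz$, with $v\in P\cup Q$ and $z\in M$, is used at most $\gamma(v)$ times. This variable is independent of the edges between $P$ and $Q$.

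The expected number of candidates is $p^2|M||F|\le47k|F|$. Given $vz\in E$, the number of candidates using $vz$ is $\mathrm{Bin}(d_F(v),p)$, and its expected excess over $\gamma(v)$ is at most $pd_F(v)/(4h)$. Deleting all the excesses shows that
$$\mathbb EW(F)\ge p^2|M||F|\Big(1-\frac1{2h}\Big)\ge(p^2|M|-k/2)|F| .$$

Deleting an edge $vz$ reduces $W(F)$ by at most the number of members of an optimal family that use it. These numbers are at most $2h^2$ and sum to $2W(F)$. Apply the McDiarmid–Reed inequality with $\beta=2h^2$ and $t=k|F|/2+s$. Since $\mathbb EW(F)\le94t$, we obtain for $s\ge0$
$$\mathbb P\big(W(F)<(p^2|M|-k)|F|-s\big)\le e^{-t/(800h^2)}=e^{-\theta k|F|-2\theta s}.$$

Let $Z'\ge0$ be the maximum of $(p^2|M|-k)|F|-W(F)$ over all such $F$ that are contained in $E$. By independence,
$$\mathbb P(Z'>s)\le\sum_Fp^{|F|}e^{-\theta k|F|-2\theta s}\le\exp\big(pm^2e^{-\theta k}-2\theta s\big).$$
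Integrating gives $\mathbb Ee^{\theta Z'}\le2\exp(pm^2e^{-\theta k})$.

Let $Z''=\max_{A,A'}\big(e(A,A')-2p|A||A'|\big)\ge0$, where $e(A,A')$ counts the edges between $A\subseteq P$ and $A'\subseteq Q$. Each of the at most $4^m$ terms has exponential moment at most $1$, so $\mathbb Ee^{Z''}\le4^m$. Thus $Z=\max(Z',Z'')$ satisfies (1) and (i).

For (ii), take an optimal family for $F$. The number of its members that use an edge of $B$ is at most
$$\sum_{v\in P\cup Q}d_B(v)\gamma(v)\le p\sum_{xy\in F}\big(d_B(x)+d_B(y)\big)+(h+1)|B|\le\tfrac34p^2|M||F|+2h|B| .$$
At least $(p^2|M|/4-k)|F|-2h|B|-Z$ members remain, and $p^2|M|/4-k\ge k$. ∎

### D. Proof of Theorem III-B

Apply Lemma 1 with $\varepsilon=1/(2601h)$, enlarge $k_0$ so that $k_0\ge h^2$, and put $m_0=k_0/p^2$. Steps 1 and 2 concern one fixed ranking and involve no orientation.

*Step 1: Irregular parts of the graph.* Let $\rho^+(v)$ be the maximum over $j\ge0$ of the number of edges from $v$ to $(v,v+j]$ minus $1.1pj$. Define $\rho^-(v)$ in the same way on the left, and put $\rho=\rho^++\rho^-$.

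Since $e^{1/6}-1\le1.1/6$, the maximal inequality for nonnegative supermartingales gives $\mathbb P(\rho^+(v)\ge s)\le e^{-s/6}$. Hence $\mathbb Ee^{\rho^+(v)/12}\le2$. The variables $\rho^+(v)$ are independent, and so are the variables $\rho^-(v)$. Consequently $\sum_v\rho(v)\le Cn\log n$ except with probability $2n^{-3n}$.

Call an interval $U$ *bad* if $|U|\ge m_0$ and $G[U]$ fails the conclusion of Lemma 1. Let $\sigma(v)$ be the largest size of a bad interval containing $v$, or zero if there is none.

Choose disjoint bad intervals $U_1,U_2,\dots$ greedily in order of decreasing size. Each bad interval meets some $U_i$ that is at least as large, so $\sum_v\sigma(v)\le3\sum_i|U_i|^2$. There are at most $3^n$ families of disjoint intervals, and a given family is entirely bad with probability at most $\exp(-c_0p\sum_i|U_i|^2)$. Hence $p\sum_v\sigma(v)\le Cn\log n$ except with probability $n^{-3n}$.

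Put $r(v)=\sigma(v)+\rho(v)/p$. Call an edge $xy$ *exceptional* if its length is less than $50\max(r(x),r(y))$. On the events above,
$$\#\{\text{exceptional edges}\}\le112\,p\sum_vr(v)\le Cn\log n,\tag{9}$$
and for every $\ell>0$,
$$\#\{\text{edges of length}<\ell\}\le1.1np\ell+Cn\log n.\tag{10}$$

*Step 2: Boxes.* For each power of two $m$ with $m_0\le m\le n$, divide the ranking into cells $I_i=((i-1)m,im]\cap[1,n]$. A *box* $\alpha$ of scale $m_\alpha=m$ is a pair of nonempty cells $P=I_i$ and $Q=I_j$ with $25\le j-i\le50$. Put
$$M=I_{i+2}\cup\dots\cup I_{j-2},\qquad U=I_i\cup\dots\cup I_j,\qquad k_\alpha=mp^2 .$$
Then $22m\le|M|\le47m$ and $m<|U|\le51m$. Let $Z_\alpha$ be the variable given by Lemma 2.

At scale $m$ there are at most $26n/m$ boxes, and each vertex lies in $U$ for at most $51\cdot26$ of them. A pair joining two of $P,M,Q$ has length in $(m,51m)$, which allows at most six scales. So each pair occurs in this way in at most $\Gamma=8000$ boxes.

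Fix $\mu\ge m_0$, and apply Finner's inequality to the functions $\exp(\theta Z_\alpha/\Gamma)$ with $m_\alpha\ge\mu$. By (1) and Markov's inequality, except with probability $n^{-3n}$,
$$\sum_{m_\alpha\ge\mu}Z_\alpha\le Cn\log n+Cn\sum_{m\ge\mu}\big(1+pm\,e^{-\theta mp^2}\big)\le C\Big(n\log n+\frac n{\mu p^3}\Big).\tag{11}$$
The middle sum runs over the scales $m$. As $\mu$ varies, the left side involves at most $n$ different nonempty sets of boxes.

A union bound now shows that (9)–(11) hold for every ranking and every $\mu\ge m_0$, except with probability $n!\,(n+3)n^{-3n}\le n^{-n}$. Fix such a graph, an orientation, and a stable ranking.

*Step 3: Upsets in one box.* Fix a box $\alpha$, and write $m,k,Z$ for its parameters. Call $v\in P\cup Q$ *regular* if $r(v)\le m$. Define:

- $F_\alpha$, the set of upsets between regular vertices of $P$ and regular vertices of $Q$;
- $B=B_\alpha$, the set of upsets between $M$ and $P\cup Q$;
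- $T_\alpha$, the number of intransitive triangles inside $U$.

We claim that
$$|F_\alpha|\le\frac{119}h|B_\alpha|+C\frac{T_\alpha}{k}+2Z.\tag{12}$$

We may assume that a regular vertex exists. Then $U$ is not bad, so (S2) and Lemma 1 give
$$|B|\le pm^2/h+CT_\alpha/k.\tag{13}$$

Let $H=H_\alpha$ be the set of regular vertices with $d_B(v)>pm$. Then $|H|\le\min(2m,|B|/(pm))$. By Lemma 2(i),
$$e(H\cap P,H\cap Q)\le\frac{p|H|^2}2+Z\le\min\Big(|B|,\frac{|B|^2}{2pm^2}\Big)+Z.\tag{14}$$
If $|B|\le2pm^2/h$, the minimum is at most $|B|/h$. Otherwise (13) gives $|B|\le CT_\alpha/k$. In both cases, at most $|B|/h+CT_\alpha/k+Z$ edges of $F_\alpha$ have both ends in $H$.

Let $F'_\alpha$ consist of the other edges of $F_\alpha$. A regular vertex $x\in P$ has at most $1.1p(|M|+2m)+pm$ edges to $(x,\max M]$. By (S1),
$$d_B(x)\le0.55p|M|+1.6pm .$$
The same bound holds for regular vertices of $Q$. Every $xy\in F'_\alpha$ has an end outside $H$, so
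$$d_B(x)+d_B(y)\le0.55p|M|+2.6pm\le\tfrac34p|M|.\tag{15}$$

A regular vertex has at most $58pm$ neighbours in the opposite cell. By König's edge-colouring theorem, $F'_\alpha$ therefore splits into at most $58pm/D+1\le59k/h^2$ graphs of maximum degree at most $D$. Apply Lemma 2(ii) to each of them.

In every triangle so obtained, $x$ beats $z$ and $z$ beats $y$, because $xz$ and $yz$ are not upsets. Also $y$ beats $x$, because $xy$ is an upset. These triangles are therefore intransitive, and they are distinct. Hence
$$k|F'_\alpha|\le T_\alpha+\frac{59k}{h^2}\big(2h|B|+Z\big).$$
Dividing by $k$ and adding the edges inside $H$ proves (12).

*Step 4: Summing over scales.* Let $\mu\ge m_0$, and consider a non-exceptional upset $xy$ of length at least $50\mu$. Choose a power of two $m$ with $25m\le y-x<50m$. Then $m>\max(\mu,r(x),r(y))$, so $xy\in F_\alpha$ for a box of scale $m$.

Every edge of $B_\alpha$ is longer than $m_\alpha$. The overlap bounds of Step 2 give
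$$\sum_{m_\alpha\ge\mu}|B_\alpha|\le\Gamma L(\mu),\qquad\sum_{m_\alpha\ge\mu}\frac{T_\alpha}{k_\alpha}\le\frac{CT}{\mu p^2}.$$
Since $119\Gamma/h\le1/100$, inequalities (9), (11) and (12) yield
$$L(50\mu)\le\frac{L(\mu)}{100}+C\varphi(\mu),\qquad\varphi(\mu):=\frac{T+n/p}{\mu p^2}+n\log n.\tag{16}$$

By (10), $L(1)\le L(50\mu)+55np\mu+Cn\log n$. Since $L(\mu)\le L(1)$, (16) gives $L(1)\le C(np\mu+\varphi(\mu))$. The choice $\mu=m_0+\sqrt{T/(np^3)}$ proves (2).

For $p^{-2}\le\ell\le50m_0$, inequality (3) follows from (2), because $\sqrt{nT/p}\le T+n/p$. For larger $\ell$, apply (16) with $\mu=\ell/50$ and use $\varphi(\ell/50)\le50\varphi(\ell)$. If $L(\ell/50)\le C'\varphi(\ell/50)$, then $L(\ell)\le(C'/2+50C)\varphi(\ell)$. Taking $C'\ge100C$ proves (3) by induction. ∎

### E. Proof of Theorem III-E

Put $N=n/p+n\log n$, and work on the event of the preceding proof. Given an orientation with $T=0$, choose a stable ranking. The orientation is determined by this ranking and its set of upsets. By (2) and (11),
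$$\sum_\alpha\big(|B_\alpha|+Z_\alpha\big)\le CN.\tag{17}$$

In each box, choose an inclusion-maximal $J_\alpha\subseteq F'_\alpha$ with maximum degree at most $D$. Let $K_\alpha$ be the set of vertices with degree exactly $D$ in $J_\alpha$. Every edge of $F'_\alpha\setminus J_\alpha$ meets $K_\alpha$.

Since $T=0$, Lemma 2(ii) and (15) give $k_\alpha|J_\alpha|\le2h|B_\alpha|+Z_\alpha$. By (17),
$$\sum_\alpha k_\alpha|J_\alpha|\le CN.\tag{18}$$
The vertices of $K_\alpha$ are regular, and $|K_\alpha|\le2|J_\alpha|/D$. So the number of edges between $P$ and $Q$ that meet $K_\alpha$ is at most $58pm_\alpha|K_\alpha|\le k_\alpha|J_\alpha|$.

Record the ranking and all the triples $(H_\alpha,K_\alpha,J_\alpha)$. Together with $G$, this record determines an edge set $\mathcal E$ consisting of:

- the exceptional edges and the edges of length less than $50m_0$;
- for each box, $J_\alpha$ and the edges between $P$ and $Q$ that lie inside $H_\alpha$ or meet $K_\alpha$.

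The set $\mathcal E$ contains every upset. By (9), (10), (14), (17) and (18), $|\mathcal E|\le CN$. Each record therefore arises from at most $2^{CN}$ orientations.

It remains to count the records. The ranking and the sets $H_\alpha,K_\alpha$ can be chosen in at most $n!\prod_\alpha16^{m_\alpha}\le e^{Cn\log n}$ ways. Given the ranking, $J_\alpha$ is a subset of the at most $58pm_\alpha^2$ edges between regular vertices of $P$ and $Q$. The number of families $(J_\alpha)$ satisfying (18) is thus at most
$$e^{CN}\prod_\alpha\big(1+e^{-k_\alpha}\big)^{58pm_\alpha^2}\le\exp\Big(CN+Cn\sum_mpm\,e^{-mp^2}\Big)\le e^{C'N}.$$
This proves the upper bound.

The lower bounds are essentially those of [10]. For $n^{-1/2}\le p\le1/(K\log n)$, Ex-I gives $2^{cn/p}$ orientations. For larger $p$, Proposition 2.2 of [10] states that $\mathcal N\ge p^nn!\,e^{-o(n)}$ with high probability, so $\log\mathcal N\ge cn\log n$. ∎
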